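# The Memory Cost of Selecting Nonparametric Interactions in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent neural functional ANOVA models select interactions during mini-batch training and avoid listing all candidates. We study how much memory any such method needs when it reads $n$ observations once. The $p$ inputs are independent and uniform, the response is bounded, and the regression function has a bounded number of $\rho$-Hölder components of order at most a fixed $d$. Let every nonzero component have $L_2$ norm at least $\varepsilon$, and put $\gamma=n\varepsilon^{2+d/\rho}$. For $\varepsilon$ between $n^{-1/2}$ and a negative power of $\log(np)$, we prove that selection requires
$$\min\{p^d(\gamma^{-1}+\gamma^{-2}),\ p/(\gamma\varepsilon^2)\}$$
bits, up to logarithmic factors. Above the detection boundary, this bound is attained whenever $p^{d-1}\le\varepsilon^{-2}\max\{1,\gamma^{-1}\}$. Within logarithmic factors above that boundary it is attained for every $p$. There a learner needs either the memory to fit every candidate component or the memory to store the whole sample. We also bound the minimax estimation risk under a memory budget. The bounds match for additive models of any dimension, and for interaction models under an explicit restriction on $p$. The proof uses a pinning inequality that compares what a learner knows about an unknown component with what it would retain from pure noise.

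**Index Terms.** Component selection, functional ANOVA models, memory lower bounds, minimax rates, streaming algorithms.

## I. Introduction

A functional ANOVA model with $p$ inputs has about $p^d$ candidate components of order $d$. Methods that assign a network to each candidate [2], [3] therefore run out of memory at moderate values of $p$.

Park, Kim and Kim [1] address this problem with SCAN, a network whose $T$ basis functions learn their own feature sets. SCAN has $O(Tp)$ parameters and is trained on mini-batches. For $\rho$-Hölder components with $\rho\le1$, they prove the rate $n^{-2\rho/(2\rho+d)}$ up to a logarithmic factor. They also prove consistent selection by thresholding component norms above the scale $n^{-\rho/(2\rho+d)}$. These results concern a global least squares estimator with $p$ fixed. They leave open whether a procedure that really uses much less memory than enumeration can keep the same guarantees as $p$ grows.

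This paper studies that question for all procedures that make one pass over the data, with no restriction on architecture or running time. Two things are unknown at once: which variables interact, and the shape of their interaction. The closest earlier memory lower bounds treat one or the other (Table I).

**Table I. Closest memory lower bounds.**

| Problem | Many candidate sets | Nonparametric shape |
|---|---|---|
| Detecting a correlation [6] | ✓ | × |
| Learning a noisy parity [7], [8] | ✓ | × |
| Uniformity testing [11] | × | ✓ |
| Estimating one curve [13] | × | ✓ |
| Selecting ANOVA components (this paper) | ✓ | ✓ |

The results below hold for the model of Section II, up to logarithmic factors.

- We prove a memory lower bound for one-pass selection, for every order and smoothness. Two simple learners attain it under a condition on $p$ that always holds when $d=1$.
- At the selection scale of [1], the required memory is $p^d$ whenever $p^{d-1}\le n^{2\rho/(2\rho+d)}$. In this range the cost of enumeration cannot be avoided.
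- At the detection boundary $n^{-2\rho/(4\rho+d)}$, the required memory is $\min\{p^dn^{2d/(4\rho+d)},np\}$, with no such condition.
- For estimation with $M\le p^d$ bits, under an explicit restriction on $p$, the effective sample size is $nM/p^d$. The only other loss comes from storing the estimate.

## II. Background and Preliminaries

### A. Notations

Fix integers $d,s\ge1$ and a real number $\rho>0$. Let $p\ge d$, $n\ge3$, $[p]=\{1,\dots,p\}$ and $L=\log(np)$. Positive constants $c,C$ depend only on $(d,s,\rho)$ unless stated otherwise, and may change between lines. We write $x\lesssim y$ if $x\le L^Cy$, and $x\approx y$ if also $y\lesssim x$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or Lebesgue $L_2$ norm.

A function is *$\rho$-Hölder* if its partial derivatives of order less than $\rho$ are bounded by one, and those of order $\lceil\rho\rceil-1$ are Hölder continuous with exponent $\rho-\lceil\rho\rceil+1$ and constant one.

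### B. Functional ANOVA Model

Let $\mathcal F$ be the set of laws of $(\mathbf X,Y)$ such that $\mathbf X$ is uniform on $[0,1]^p$, $|Y|\le1$, and
$$f(\mathbf x):=\mathbb E(Y\mid\mathbf X=\mathbf x)=f_\emptyset+\sum_{S\in\mathcal S}f_S(\mathbf x_S).$$
Here $\mathcal S$ consists of at most $s$ nonempty sets of size at most $d$. Each $f_S$ is nonzero, is $\rho$-Hölder, and integrates to zero in each argument. These are the identified components of [1], and we set $f_S=0$ for all other nonempty $S$. Let $\mathcal F(\varepsilon)$ be the subclass in which $\|f_S\|\ge\varepsilon$ for all $S\in\mathcal S$. The case $\mathcal S=\emptyset$ is included.

Without memory constraints there are two classical scales. A component can be estimated to accuracy $n^{-\rho/(2\rho+d)}$ [4]. Its presence can be detected down to the smaller norm $n^{-2\rho/(4\rho+d)}$ [5].

### C. Learning with Limited Memory

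A *one-pass learner with $M\ge1$ bits* reads i.i.d. observations and updates a state
$$V_t=A_t(V_{t-1},\mathbf X_t,Y_t)\in\{0,1\}^M,\qquad t=1,\dots,n.$$
Its output is a function of $V_n$. The updates and the output are arbitrary measurable maps, and may depend on a random seed that is not charged to memory. A stored mini-batch counts as part of the state.

Dagan and Shamir [6] show that finding a sufficiently weak correlation $\varepsilon$ among $N$ candidates requires about $N/(n\varepsilon^2)$ bits in one pass. They also treat several passes. For noisy parities, see [7] and the recent optimal bounds in [8]. Related bounds for planted structures and hidden directions appear in [9], [10].

A family of polynomially many known shapes can be searched using about $\varepsilon^{-2}$ stored observations. Such a family cannot force more than about $p/\varepsilon^2$ bits. The bound proved here can exceed this by a power of $n$.

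For a single distribution on $D$ points, Diakonikolas, Gouleakis, Kane and Rao [11] give a uniformity test with about $D/(n\varepsilon^4)$ bits; see also [12]. Their lower bound has the factor $\varepsilon^{-2}$ in general, and $\varepsilon^{-4}$ under further restrictions on the parameters. Quan and Lin [13] study the memory needed to estimate one regression curve.

## III. Two One-Pass Learners

### A. Main Idea

Both learners estimate the squared importance $\|f_S\|^2$ by the inner product of two independent averages.

Let $K=\lceil C\varepsilon^{-1/\rho}\rceil$. For $1\le|S|\le d$, divide $[0,1]^S$ into cubes of side $1/K$. Let $(b_l)$ be the orthonormal tensor Legendre basis on these cubes, with degree less than $\rho$ in each variable. It has at most $B=CK^d$ elements. Let $\psi_S$ be the vector obtained by centering every $b_l$ in each of its arguments, and put
$$W_S=Y\psi_S(\mathbf X_S),\qquad \mu_S=\mathbb EW_S=(\langle f_S,b_l\rangle)_l.$$
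Centering is an orthogonal projection. Together with Taylor's theorem, this gives
$$\mathbb EW_SW_S^\top\preceq I,\qquad 0\le\|f_S\|^2-\|\mu_S\|^2\le\varepsilon^2/4.\tag{1}$$

Let $\bar W_S$ and $\bar W_S'$ be averages over two consecutive groups of observations. A test accepts $S$ if its estimate of $\langle\bar W_S,\bar W_S'\rangle$ exceeds $\varepsilon^2/4$. The learner takes a majority vote over $O(L)$ independent tests.

### B. The Sketch Learner

Draw an $\ell\times B$ matrix $R$ of independent signs. Keep only $R\bar W_S$ and $R\bar W_S'$, and use the statistic $\langle R\bar W_S,R\bar W_S'\rangle/\ell$. This is the sketch of Alon, Matias and Szegedy [14], and it takes $2\ell$ numbers per candidate. When data are plentiful, divide the candidates into groups and test one group at a time.

### C. The Buffer Learner

Store the first group of observations in full. For each later observation $t$, add $\langle\bar W_S,W_{S,t}\rangle$ to one counter for each candidate $S$. All candidates share the same buffer. This adapts the bipartite collision test of [11].

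## IV. Theoretical Properties

### A. Component Selection

Let $M^*(n,p,\varepsilon)$ be the least memory of a one-pass learner that outputs $\mathcal S$ with probability at least $2/3$ under every law in $\mathcal F(\varepsilon)$. Define
$$\gamma=n\varepsilon^{2+d/\rho},\qquad M_{\rm sk}=p^d\Big(\frac1\gamma+\frac1{\gamma^2}\Big),\qquad M_{\rm buf}=\frac p{\gamma\varepsilon^2}.$$
The value $\gamma=1$ corresponds to $\varepsilon=n^{-\rho/(2\rho+d)}$.

**Theorem IV.1 (Memory lower bound).** *There is a constant $C$ such that, if $n^{-1/2}\le\varepsilon\le L^{-C}$, then*
$$M^*(n,p,\varepsilon)\ge L^{-C}\min\{M_{\rm sk},M_{\rm buf}\}.$$
*The same bound holds for deciding, with error probabilities at most $1/3$, whether $f=0$ or $f$ is a single component of order $d$ with norm at least $\varepsilon$. It holds even if $Y\in\{-1,1\}$.*

**Theorem IV.2 (Memory upper bound).** *There is a constant $C$ such that, if $L^Cn^{-2\rho/(4\rho+d)}\le\varepsilon\le1$, then*
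$$M^*(n,p,\varepsilon)\lesssim\min\{1+M_{\rm sk},\ \ p^d+p\varepsilon^{-2}+M_{\rm buf},\ \ np\}.$$

**Corollary IV.3 (Optimal memory).** *Let $\varepsilon$ lie in the ranges of both theorems.*

*(i) If $p^{d-1}\le\varepsilon^{-2}\max\{1,\gamma^{-1}\}$, then $M^*\approx1+\min\{M_{\rm sk},M_{\rm buf}\}$.*

*(ii) If $\varepsilon\approx n^{-2\rho/(4\rho+d)}$, then $M^*\approx\min\{p^d\varepsilon^{-d/\rho},np\}$, with no further condition on $p$.*

Indeed, the condition in (i) gives $M_{\rm sk}\le2M_{\rm buf}$ if $\gamma\ge1$, and $p^d+p\varepsilon^{-2}\le2M_{\rm buf}$ if $\gamma<1$. In (ii), $M_{\rm sk}\approx p^d\varepsilon^{-d/\rho}$ and $M_{\rm buf}\approx np$.

The first quantity in (ii) is the cost of a full basis expansion for every candidate. The second is the size of the data set. Thus no one-pass method reaches the detection boundary with substantially less memory than both of these.

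### B. Minimax Estimation

Let $\mathcal R(n,p,M)=\inf\sup_{\mathcal F}\mathbb E\|\hat f-f\|^2$, where the infimum is over one-pass learners with $M$ bits. Define
$$r_0=n^{-\frac{2\rho}{2\rho+d}}+M^{-\frac{2\rho}d},\qquad r_1=\Big(\frac{nM}{p^d}\Big)^{-\frac{2\rho}{2\rho+d}},\qquad r_2=\Big(\frac{nM}p\Big)^{-\frac{2\rho}{4\rho+d}}.$$

**Theorem IV.4 (Risk under a memory budget).** *For all $n\ge3$, $p\ge d$ and $M\ge1$,*
$$r_0+\min\{1,r_1,r_2\}\lesssim\mathcal R(n,p,M)\lesssim r_0+\min\{1,r_1\}.$$
*The two sides agree if $d=1$ or if $p^{d-1}r_1\le1$.*

The term $M^{-2\rho/d}$ is the cost of storing the answer, as in [13]. The terms $r_1$ and $r_2$ are the cost of finding the interaction. In the range $p^{d-1}r_1\le1$, the term $r_1$ can dominate $r_0$ when $2\rho>d-1$.

If $p$ is at most polynomial in $n$, attaining the rate of [1] up to logarithmic factors therefore requires
$$M\gtrsim n^{d/(2\rho+d)}+\min\{p^d,\ p\,n^{2\rho/(2\rho+d)}\}.$$
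This amount is also sufficient when $p^{d-1}\le n^{2\rho/(2\rho+d)}$.

**Remark IV.5 (Consequence for SCAN).** Suppose SCAN is trained in one pass with batch size $b$, and the optimizer keeps a bounded number of values per parameter. At polylogarithmic precision, $M\lesssim(T+b)p$. For $p$ at most polynomial in $n$, minimax estimation, or selection at the scale $n^{-\rho/(2\rho+d)}$, then requires
$$T+b\gtrsim\min\{p^{d-1},\ n^{2\rho/(2\rho+d)}\}.$$
This holds for every temperature schedule and truncation rule. It does not contradict the theorems of [1], where $p$ is fixed. It also does not cover training for many epochs, as in their experiments.

**Remark IV.6 (Uniformity testing).** With $d=p=1$, Proposition S.1 below applies to testing uniformity on an even number $D\le n^2$ of points, at total variation distance $n^{-1/2}\le\varepsilon\le L^{-C}$. It gives the one-pass bound $M\gtrsim\min\{D/(n\varepsilon^4),D^2/(n^2\varepsilon^4)\}$ throughout this range.

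### C. Idea of the Lower Bound

Give the unknown component Gaussian coefficients $\theta$. Evidence for its presence accumulates at a rate proportional to the squared norm of the posterior mean of $\theta$. We would like to show that this mean is small for most $S$, because all candidates share the same $M$ bits. However, the posterior for each $S$ is computed under a different law, so the memory budget cannot be divided among them directly.

To overcome this, we write each alternative as a mixture containing the null law. We then reveal a random fraction of the observations, all drawn from the null part. An exact identity shows that the score under the alternative is close to the score under the null, unless revealing more observations increases a divergence rapidly. The divergence cannot increase rapidly for a typical revealed fraction. The null scores all belong to one law, so the memory budget can be divided among them.

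Revealing a random amount of side information is the idea behind the pinning lemmas of Montanari [15] and Raghavendra and Tan [16]. Bounding a score by the length of a message follows Barnes, Han and Özgür [17]. The comparison of scores in Lemma S.3 is the main new step.

## V. Conclusion

For uniform inputs, we determined the one-pass memory cost of selecting Hölder components, up to logarithmic factors, in the two regimes of Corollary IV.3. When $p^{d-1}\le n^{2\rho/(2\rho+d)}$, the usual statistical guarantees require as much memory as enumerating the candidates.

Two cases remain open. The first is larger $p$ away from the detection boundary. There the selection lower bound is $M_{\rm buf}$, storing the data costs about $np$, and we do not claim that either is sharp. The second is several passes, for which Step 1 in the proof of Proposition S.1 does not apply.

## References

[1] S. Park, K. Kim and Y. Kim, "SCAN: Neural additive networks for scalable high-order component selection and estimation," arXiv:2611.30452.

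[2] R. Agarwal et al., "Neural additive models: Interpretable machine learning with neural nets," *NeurIPS*, 2021.

[3] S. Park, I. Kong, Y. Choi, C. Park and Y. Kim, "Tensor product neural networks for functional ANOVA model," arXiv:2502.15215.

[4] C. J. Stone, "The use of polynomial splines and their tensor products in multivariate function estimation," *Ann. Statist.*, 1994.

[5] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[7] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," *RANDOM*, 2021.

[8] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123; "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

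[9] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[10] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[11] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao, "Communication and memory efficient testing of discrete distributions," *COLT*, 2019.

[12] C. L. Canonne and J. Q. Yang, "Simpler distribution testing with little memory," *SOSA*, 2024.

[13] M. Quan and Z. Lin, "Optimal one-pass nonparametric estimation under memory constraint," arXiv:2208.08668.

[14] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies,"*SODA*, 2012.

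[17] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

---

# Supplementary Material

## S.A. Proofs

### S.A.1. Additional Notation

For a convex function $\Phi$, write $D_\Phi(P\|Q)=\sum_\omega Q(\omega)\Phi(P(\omega)/Q(\omega))$. Applying a map to $\omega$ cannot increase this divergence. We use two functions, both with $\Phi(1)=\Phi'(1)=0$:
$$\Phi_1(x)=\frac{(x-1)^2}{x+1},\quad\Phi_1''(x)=\frac8{(1+x)^3};\qquad\Phi_2''(x)=\frac1{(1+x)\log(e+x)}.$$
For both, $\Phi''$ is decreasing, $\Phi''(2x)\ge\Phi''(x)/8$ and $x\Phi''(x)\le8$. Moreover,
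$$(\sqrt x-1)^2\le\Phi_1(x),\qquad\Phi_2(x)\le CL\,\Phi_1(x)\quad(0\le x\le2^n).\tag{S1}$$
For $x\le2$, the second inequality follows from $\Phi_2''\le1$. For $2<x\le2^n$, use $\Phi_2'(x)\le CL$ and $\Phi_1(x)\ge(x-1)/3$. Finally, $D_{\Phi_1}\le2$, and the total variation distance satisfies $\mathrm{TV}^2\le D_{\Phi_1}$.

We use two standard results.

**Matrix Chernoff bound [18].** Let $H_i$ be independent positive semidefinite $D\times D$ matrices with $\|H_i\|\le r$. If $x\ge2e\|\sum_i\mathbb EH_i\|$, then $\mathbb P(\|\sum_iH_i\|\ge x)\le D\,2^{-x/r}$.

**Gaussian inequalities [19].** For a Lipschitz function $h$ of a standard Gaussian vector,
$$\operatorname{Var}h\le\mathbb E\|\nabla h\|^2,\qquad\operatorname{Ent}(h^2)\le2\,\mathbb E\|\nabla h\|^2.$$
Also, $\operatorname{Ent}(h^2)\ge\mathbb E(h^2u)$ whenever $\mathbb Ee^u\le1$.

### S.A.2. A Finite Experiment

Let $K\ge1$ be an integer, $B=K^d$ and $N=\binom pd$. Under $\mathbb P_0$, an observation $Z=(J,\sigma)$ is uniform on $[K]^p\times\{-1,1\}^{p+1}$. We call $J$ its cells and $\sigma=(\sigma_0,\dots,\sigma_p)$ its signs.

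For $|S|=d$, let $\chi_S(\sigma)=\sigma_0\prod_{j\in S}\sigma_j$. Index $\mathbb R^B$ by $[K]^d$, with unit vectors $e_k$. For $\theta\in\mathbb R^B$, let $\bar\theta$ be obtained by clipping each coordinate to $[-\Lambda,\Lambda]$, where $\Lambda=C_0\sqrt L$. Define
$$\frac{d\mathbb P_{S,\theta}}{d\mathbb P_0}=1+\xi_\theta,\qquad\xi_\theta(J,\sigma)=a\,\bar\theta_{J_S}\chi_S(\sigma).$$

In Sections S.A.2–S.A.4 we assume that
$$B\le n^A,\qquad n^{-1/2}\le a\le c_0L^{-3/2},\tag{S2}$$
and constants depend only on $d$ and $A$. We choose $C_0$ large and then $c_0$ small. In particular, $a\le1/4$ and $|\xi_\theta|\le1/4$.

**Proposition S.1.** *Assume (S2) and put $\gamma_0=na^2/B$. Let $S$ be uniform among the $d$-sets, and let $\theta\sim N(0,I_B)$ independently. For every deterministic one-pass learner with $M$ bits, the total variation distance between the laws of $V_n$ under $\mathbb P_0^n$ and $\mathbb E_{S,\theta}\mathbb P_{S,\theta}^n$ is at most*
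$$C\Big\{L^3\gamma_0M\Big(\frac{\min\{1,\gamma_0\}}N+\frac{a^2}p\Big)\Big\}^{1/4}.$$

We first study a window of $\tau\le\min\{n,\tau_0\}$ observations, started from an arbitrary fixed state, where
$$\tau_0=\lfloor c_0^2B/(a^2L^2)\rfloor\ge1.$$
Put
$$\beta=a^2L\Big(\frac\tau B+L\Big)\le\frac{2c_0^2}L,\qquad\kappa=a^2M\Big(\frac\tau{BN}+\frac Lp\Big)\ge\frac1{np}.$$

**Revealing null observations.** Fix $S$ and $0<\alpha\le1/2$. Mark each observation as *shown* or *hidden*, independently across observations given $\theta$, with joint probabilities
$$(z,\text{shown}):\ \alpha\,\mathbb P_0(z),\qquad(z,\text{hidden}):\ (1-\alpha+\xi_\theta(z))\,\mathbb P_0(z).\tag{S3}$$
The marginal law of $Z$ is still $\mathbb P_{S,\theta}$. The learner does not see the marks.

For $t\le\tau$, the record $U_t$ consists of the cells and marks of the first $t$ observations and the signs of the shown ones. The *transcript* is $\omega=(U_t,V_t)$. Let $P_\theta$ be its law, and let $Q$ be its law when $\theta=0$. The law $Q$ does not depend on $S$. These laws have the same support, and $P_\theta/Q\le2^n$. Below, $P$ denotes any mixture of the laws $P_\theta$, possibly a single one, with mixing measure independent of $\alpha$.

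Suppose observation $i$ is hidden in $\omega$. Let $\omega^{i,\sigma}$ be the transcript in which it is instead shown with signs $\sigma$, and everything else is unchanged. Define
$$P_{i,\sigma}(\omega)=\frac{P(\omega^{i,\sigma})}\alpha,\qquad g_P(\omega)=\frac a{P(\omega)}\sum_{i,\sigma}P_{i,\sigma}(\omega)\,\chi_S(\sigma)\,e_{J_{i,S}},$$
where $i$ ranges over the hidden observations.

Each $P_\theta(\omega)$ is a sum, over the hidden signs that lead to the state $V_t$, of products of the factors (S3). Removing the factor $1-\alpha+\xi_\theta(Z_i)\ge1/4$ and fixing the signs of observation $i$ gives $P_{i,\sigma}$. Let $\nu(\omega)$ be the number of shown observations. It follows that
$$\sum_\sigma P_{i,\sigma}\le4P,\qquad\|g_P\|\le4a\tau\le\tau,\qquad\partial_\alpha P=\frac\nu\alpha P-\sum_{i,\sigma}P_{i,\sigma}.\tag{S4}$$
In the same way, for almost every $\theta$,
$$\partial_{\theta_k}P_\theta=\mathbb I(|\theta_k|<\Lambda)\,P_\theta\,(g_{P_\theta})_k.\tag{S5}$$
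Under the null,
$$g_Q=\frac a{1-\alpha}\,\mathbb E_0(G_S\mid\omega),\qquad G_S=\sum_{i\text{ hidden}}\chi_S(\sigma_i)\,e_{J_{i,S}}.\tag{S6}$$

### S.A.3. Three Lemmas

The constants in these lemmas do not depend on $c_0$.

**Lemma S.2 (Candidates share the memory).** *For every $t\le\tau$ and $\alpha\le1/2$,*
$$\mathbb E_S\sum_\omega Q\,\|g_Q\|^2\le C\kappa.$$

*Proof.* Let $G=(G_S)_S\in\mathbb R^{NB}$, and group its blocks by $j=\max S$. Group $j$ equals $\sum_{i\text{ hidden}}\sigma_{ij}w_{ij}$, where
$$w_{ij}=\Big(\sigma_{i0}\prod_{l\in S\setminus\{j\}}\sigma_{il}\;e_{J_{i,S}}\Big)_{S:\ \max S=j}.$$
We have $\|w_{ij}\|^2\le p^{d-1}$ and $\mathbb E_0w_{ij}w_{ij}^\top=I/B$. Let $\mathcal G$ be the event that
$$\Big\|\sum_{i\le t}w_{ij}w_{ij}^\top\Big\|\le\Gamma:=C(\tau/B+p^{d-1}L)\quad\text{for all }j.$$
By the matrix Chernoff bound, $\mathbb P_0(\mathcal G^c)\le1/(Nn^2)$. Hence $G'=G\,\mathbb I(\mathcal G)$ satisfies $\mathbb E_0\|G-G'\|^2\le1$.

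Given $U_t$, the hidden signs are independent and uniform. Expose them in increasing order of $j$, starting from $j=0$. Then $w_{ij}$ is known before $\sigma_{ij}$. For a vector $u$ with groups $u_j$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E_0\Big[\exp\Big(\langle u,G\rangle-\tfrac12\sum_{i,j}\langle u_j,w_{ij}\rangle^2\Big)\,\Big|\,U_t\Big]\le1.$$
Treating $\mathcal G$ and $\mathcal G^c$ separately, we obtain
$$\mathbb E_0\big[\exp(\langle u,G'\rangle-\Gamma\|u\|^2/2)\mid U_t\big]\le2.$$

Apply this to the at most $2^M$ vectors $u(v)=\Gamma^{-1}\mathbb E_0(G'\mid U_t,V_t=v)$. Sum over $v$, keep only the term $v=V_t$, and use Jensen's inequality. This yields
$$\mathbb E_0\|\mathbb E_0(G'\mid\omega)\|^2\le2\Gamma(M+1)\log2.$$
The claim follows from (S6) and $N\ge(p/d)^d$. ∎

From now on, $\alpha$ is random, with density proportional to $e^{-4L\alpha}$ on $(0,1/2]$.

**Lemma S.3 (Pinning inequality).** *Let $\Phi\in\{\Phi_1,\Phi_2\}$ and $F=P/Q$. For every $S$ and $t\le\tau$,*
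$$\mathbb E_\alpha\sum_\omega QF^2\Phi''(F)\,\|g_P-g_Q\|^2\le C\beta\,\mathbb E_\alpha D_\Phi(P\|Q)+\frac C{np}.$$

*Proof.* Write $D(\alpha)=D_\Phi(P\|Q)$ and $F_{i,\sigma}=P_{i,\sigma}/Q_{i,\sigma}$. Terms with $Q_{i,\sigma}=0$ are omitted, since $P_{i,\sigma}$ also vanishes there.

**Step 1: Derivative of the divergence.** By (S4),
$$D'(\alpha)=\sum_\omega\frac\nu\alpha Q\Phi(F)-\sum_{\omega,i,\sigma}\Big[\Phi'(F)P_{i,\sigma}+\big(\Phi(F)-F\Phi'(F)\big)Q_{i,\sigma}\Big].$$
A transcript with one distinguished shown observation is uniquely of the form $(\omega^{i,\sigma},i)$. The first sum therefore equals $\sum_{\omega,i,\sigma}Q_{i,\sigma}\Phi(F_{i,\sigma})$. Hence
$$D'(\alpha)=\sum_{\omega,i,\sigma}Q_{i,\sigma}\,\mathcal B(F_{i,\sigma},F),\qquad\mathcal B(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y).\tag{S7}$$
For $x\le2y$ we have $\mathcal B(x,y)\ge\Phi''(2y)(x-y)^2/2$. For $x>2y$, convexity then gives $\mathcal B(x,y)\ge\Phi''(2y)\,y(x-y)/2$. In both cases,
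$$\mathcal B(x,y)\ge\frac{y\Phi''(y)}{16}\cdot\frac{(x-y)^2}{x+y}.\tag{S8}$$

**Step 2: Comparison of the scores.** Let $n_k=\#\{i\le t:J_{i,S}=k\}$, which is a function of $\omega$. We have
$$P\,(g_P-g_Q)_k=a\sum_{i:J_{i,S}=k}\ \sum_\sigma\chi_S(\sigma)\,Q_{i,\sigma}(F_{i,\sigma}-F).$$
By (S4), the sum of $Q_{i,\sigma}(F_{i,\sigma}+F)$ over the same indices is at most $8n_kP$. Applying the Cauchy–Schwarz inequality and summing over $k$ gives
$$P\,\|g_P-g_Q\|^2\le8a^2\max_kn_k\sum_{i,\sigma}Q_{i,\sigma}\frac{(F_{i,\sigma}-F)^2}{F_{i,\sigma}+F}.\tag{S9}$$

Under $P$, the cells are independent and uniform. By the Chernoff bound, $\max_kn_k\le C(\tau/B+L)$ outside an event of $P$-probability at most $1/(n^3p)$. On that event we use $QF^2\Phi''(F)\le8P$ and $\|g_P-g_Q\|\le2n$. Elsewhere we multiply (S9) by $F\Phi''(F)$ and apply (S7) and (S8). The result is
$$\sum_\omega QF^2\Phi''(F)\|g_P-g_Q\|^2\le\frac{C\beta}L\,D'(\alpha)+\frac C{np}.$$

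**Step 3: Averaging over $\alpha$.** By (S1), $0\le D\le CL$. Integration by parts gives
$$\mathbb E_\alpha D'\le4L\,\mathbb E_\alpha D+CL^2e^{-2L}.$$
The last term is at most $C/(np)$, which proves the lemma. ∎

**Lemma S.4.** *Let $F>0$ be a Lipschitz function of a standard Gaussian vector, with $\bar F=\mathbb EF$. Then*
$$\mathbb E\Phi_1(F)\le C\Phi_1(\bar F)+C\,\mathbb I(\bar F\le2)\,\mathbb E\big[\Phi_2''(F)\|\nabla F\|^2\big].$$

*Proof.* If $\bar F>2$, then $\mathbb E\Phi_1(F)\le\bar F+1\le9\Phi_1(\bar F)$. Assume now that $\bar F\le2$, and write $\mathcal I=\mathbb E[\Phi_2''(F)\|\nabla F\|^2]$.

Let $h(x)=\int_4^x\sqrt{\Phi_2''(y)}\,dy$ for $x\ge4$, and $h(x)=0$ otherwise. The Gaussian entropy inequalities give
$$\mathbb E\big[h(F)^2\log(F/\bar F)\big]\le2\mathcal I.$$
The integrand is nonnegative. For $x\ge8$ we have $h(x)^2\ge x^2\Phi_2''(x)/4$, so $h(x)^2\log(x/2)\ge cx$. Therefore
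$$\delta:=\mathbb E[F\,\mathbb I(F>8)]\le C\mathcal I.$$

Let $\tilde F=\min\{F,8\}$. The Poincaré inequality gives $\operatorname{Var}\tilde F\le C\mathcal I$. Also $|\mathbb E\tilde F-\bar F|\le\delta\le2$. Since $\Phi_1(F)\le(\tilde F-1)^2+F\,\mathbb I(F>8)$,
$$\mathbb E\Phi_1(F)\le\operatorname{Var}\tilde F+2(\bar F-1)^2+5\delta.$$
Finally, $(\bar F-1)^2\le3\Phi_1(\bar F)$. ∎

### S.A.4. Proof of Proposition S.1

Step 1 treats the Gaussian mixture within one window. Step 2 treats a typical fixed $\theta$ within one window. Step 3 joins the windows.

**Step 1: The mixture.** Fix $S$ and $\alpha$. At time $t$, let $P=\mathbb E_\theta P_\theta$, $F=P/Q$ and $\Delta_t=D_{\Phi_1}(P\|Q)$. Let $m(\omega)=\mathbb E(\bar\theta\mid\omega)$ be the posterior mean.

Append the next observation and its mark to $\omega$. The likelihood ratio is multiplied by $1+\zeta$, where
$$\zeta=\mathbb I(\text{hidden})\,\frac{a\,m_{J_S}\chi_S(\sigma)}{1-\alpha},\qquad|\zeta|\le\frac12.$$
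Under the null, the new observation is independent of $\omega$. Thus $\zeta$ has conditional mean zero and conditional variance at most $2a^2\|m\|^2/B$. The next transcript is a function of this enlarged one. Taylor's theorem therefore gives
$$\Delta_{t+1}\le\Delta_t+\frac{8a^2}B\sum_\omega QF^2\Phi_1''(F)\,\|m\|^2.\tag{S10}$$

By linearity, $Pg_P=\mathbb E_\theta(P_\theta g_{P_\theta})$. Gaussian integration by parts gives $\mathbb E_\theta(\theta_kP_\theta)=\mathbb E_\theta\,\partial_{\theta_k}P_\theta$. With (S5), these identities yield
$$(m-g_P)_k=\mathbb E\big[\bar\theta_k-\theta_k-\mathbb I(|\theta_k|\ge\Lambda)(g_{P_\theta})_k\ \big|\ \omega\big].$$
For $C_0$ large, it follows that
$$\sum_\omega P\,\|m-g_P\|^2\le B\,\mathbb E\big[(|\theta_k|+n)^2\,\mathbb I(|\theta_k|\ge\Lambda)\big]\le\frac1{np}.$$

The weight $QF^2\Phi_1''(F)$ in (S10) is at most $8\min\{P,Q\}$. Write
$$m=g_Q+(g_P-g_Q)+(m-g_P).$$
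Bound the three terms by Lemma S.2, Lemma S.3 and the preceding estimate, respectively. For $x_t=\mathbb E_{S,\alpha}\Delta_t$, this gives
$$x_{t+1}\le x_t+\frac{Ca^2}B(\kappa+\beta x_t),\qquad x_0=0.$$
Since $\beta\le1$ and $\tau a^2/B\le1$, iteration yields
$$x_\tau\le C\kappa\,\tau a^2/B.\tag{S11}$$

If $n\le\tau_0$, take $\tau=n$. Then $\gamma_0\le1$, and the distance in the proposition is at most
$$\sqrt{x_n}\le C\{\gamma_0M(\gamma_0/N+a^2L/p)\}^{1/2}.$$
The distance is also at most one, so the proposition follows in this case.

**Step 2: A typical fixed parameter.** At time $\tau$, let
$$F_\theta=P_\theta/Q,\qquad y=\mathbb E_{S,\alpha,\theta}D_{\Phi_1}(P_\theta\|Q).$$
For each $\omega$, apply Lemma S.4 to the function $\theta\mapsto F_\theta(\omega)$. By (S5) and $x\Phi_2''(x)\le1$,
$$\Phi_2''(F_\theta)\|\nabla F_\theta\|^2\le2F_\theta\|g_Q\|^2+2F_\theta^2\Phi_2''(F_\theta)\|g_{P_\theta}-g_Q\|^2.$$
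When $\mathbb E_\theta F_\theta\le2$, the first term has $\theta$-average at most $4\|g_Q\|^2$. For the second term, apply Lemma S.3 to each $P_\theta$ with $\Phi=\Phi_2$, and then use (S1). Summing against $Q$ and using Lemma S.2 gives
$$y\le Cx_\tau+C\kappa+C\beta L\,y.$$
Choose $c_0$ so that $C\beta L\le1/2$. By (S11),
$$y\le C\kappa.\tag{S12}$$

**Step 3: Many windows.** Suppose $n>\tau_0$. Divide the stream into at most $2n/\tau_0$ windows of length at most $\tau_0$.

Fix $(S,\theta)$. Under both laws, the states at the window boundaries form a Markov chain. Let $R_j$ be the likelihood ratio of its $j$th transition, and put
$$z_j=\sqrt{R_j}-1,\qquad h_j=\mathbb E_0(z_j^2\mid\text{past}),\qquad\eta=\sum_j\mathbb E_0h_j.$$
Since $\mathbb E_0(R_j\mid\text{past})=1$, the variables $z_j+h_j/2$ are martingale differences. By the Markov and Chebyshev inequalities, with $\mathbb P_0$-probability at least $1-3\sqrt\eta$,
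$$\sum_jz_j^2\le\sqrt\eta,\qquad\sum_jh_j\le\sqrt\eta,\qquad\Big|\sum_j(z_j+h_j/2)\Big|\le\eta^{1/4}.$$
Suppose $\eta\le1/16$. On this event $|z_j|\le1/2$, so $\log(1+z_j)\ge z_j-z_j^2$ and $\log\prod_jR_j\ge-5\eta^{1/4}$. The total variation distance between the two chains is therefore
$$\mathbb E_0\Big(1-\prod_jR_j\Big)_+\le8\eta^{1/4}.$$
This bound is trivial for larger $\eta$.

Under $\mathbb P_0$, the law of the state at the start of a window does not depend on $(S,\theta)$. We may thus apply (S12) for each initial state. With (S1), this gives
$$\mathbb E_{S,\theta}\,\eta\le\frac{Cn}{\tau_0}\,a^2M\Big(\frac{\tau_0}{BN}+\frac Lp\Big)\le C\gamma_0M\Big(\frac1N+\frac{L^3a^2}p\Big).$$
Since $n>\tau_0$, we have $1\le CL^2\min\{1,\gamma_0\}$. Convexity of total variation and Jensen's inequality complete the proof. ∎

### S.A.5. Proof of Theorem IV.1

**Step 1: Passing to continuous inputs.** Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_k(x)=\varphi(Kx-k+1)$. Given $(J,\sigma)$, set $Y=\sigma_0$. Draw the $X_j$ independently, with density $K(1+\sigma_j\varphi_{J_j}(x))$ on the $J_j$th interval of length $1/K$.

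This random map does not depend on $(S,\theta)$. Under every $\mathbb P_{S,\theta}$, the vector $(J,\sigma_1,\dots,\sigma_p)$ is uniform. Hence $\mathbf X$ is uniform. Given $\mathbf X$, the signs $\sigma_1,\dots,\sigma_p$ are independent with means $\varphi_{J_j}(X_j)$. The regression function is therefore
$$f_{S,\theta}(\mathbf x)=a\sum_{k\in[K]^S}\bar\theta_k\prod_{j\in S}\varphi_{k_j}(x_j).\tag{S13}$$
It is a single identified component of order $d$. The law $\mathbb P_0$ gives $f=0$.

**Step 2: Choice of parameters.** Take $a=C_1\varepsilon$ with $C_1\ge1$ large, and $K=\lfloor(c/(a\Lambda))^{1/\rho}\rfloor$. The assumptions on $\varepsilon$ give $K\ge1$ and (S2), with $A=d/(2\rho)$. The bumps in (S13) have disjoint supports, so $f_{S,\theta}$ is $\rho$-Hölder when $c$ is small.

By Markov's inequality, with probability at least $0.9$, at least half of the $|\theta_k|$ exceed $1/20$. On this event, $\|f_{S,\theta}\|\ge\varepsilon$ if $C_1$ is large.

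**Step 3: Conclusion.** A successful learner reports a nonzero function with probability at least $0.6$ under the mixture, and at most $1/3$ under the null. Fix its seed and the auxiliary randomness of Step 1 so that the difference is at least $1/4$. Proposition S.1 then gives
$$L^3\gamma_0M\Big(\frac{\min\{1,\gamma_0\}}N+\frac{a^2}p\Big)\ge c.$$
Since $\gamma_0\le CL^{d/(2\rho)}\gamma$ and $N\ge(p/d)^d$, the theorem follows. ∎

For Remark IV.6, take $d=p=1$ and $a=80\varepsilon$, and give the tester the pair $(J_1,\sigma_0\sigma_1)$. This pair takes $D=2B$ values and is uniform under $\mathbb P_0$. On the event in Step 2, its distance from the uniform law is $a\sum_k|\bar\theta_k|/(2B)\ge\varepsilon$. Step 3 now applies with $N=1$.

### S.A.6. Proof of Theorem IV.2

We use the notation of Section III and drop the index $S$. Here $B$ is of order $\varepsilon^{-d/\rho}$. The assumption on $\varepsilon$ ensures that $n\ge CL\sqrt B/\varepsilon^2$.

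**Step 1: Variances.** Let the two groups have sizes $m\le n'$. The statistic $\langle\bar W,\bar W'\rangle$ has mean $\|\mu\|^2$. By (1), its variance is at most
$$\frac{2\|\mu\|^2}m+\frac B{mn'}.$$
Given the data, the sketched statistic is unbiased for $\langle\bar W,\bar W'\rangle$ and has variance at most $2\|\bar W\|^2\|\bar W'\|^2/\ell$. When $m=n'$, sketching therefore adds at most $2(\|\mu\|^2+B/n')^2/\ell$ to the variance.

If $f_S=0$, then $\mu=0$. If $\|f_S\|\ge\varepsilon$, then $\|\mu\|^2\ge3\varepsilon^2/4$. By Chebyshev's inequality, the test errs with probability at most $1/4$ in both cases, provided that
$$m\ge C\varepsilon^{-2},\qquad mn'\ge CB\varepsilon^{-4},\qquad\ell\ge C\big\{1+(B/(n'\varepsilon^2))^2\big\}.\tag{S14}$$
The last condition is needed only for the sketch. The conclusion still holds if the statistic is perturbed by $\varepsilon^2/16$.

All stored quantities are polynomially bounded in $n$, so $O(L)$ bits per number give this accuracy. A buffered input is stored as its cell and its rounded position within the cell. With $CL$ repetitions, the votes for all $S$ with $f_S=0$ or $\|f_S\|\ge\varepsilon$ are correct with probability at least $1-1/n$. Keeping a list of at most $s$ accepted sets takes $O(L)$ bits.

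**Step 2: The sketch learner.** Divide the candidates into $q=\max\{1,\lfloor c\gamma/L\rfloor\}$ groups of nearly equal size. Take $m=n'=\lfloor n/(CLq)\rfloor$. For $c$ small, (S14) holds with $\ell\le C(1+L^2/\gamma^2)$. The memory used is at most
$$CL\,\ell\,(1+p^d/q)\lesssim1+M_{\rm sk}.$$

**Step 3: The buffer learner.** Take $n'=\lfloor n/(CL)\rfloor$ and $m=\lceil C(\varepsilon^{-2}+B/(n'\varepsilon^4))\rceil$. Then $m\le n'$, and the first two conditions in (S14) hold. The memory used is at most
$$CL(mp+p^d)\lesssim p^d+p\varepsilon^{-2}+M_{\rm buf}.$$
Alternatively, store all observations in $CLnp$ bits and run the same tests at the end. ∎

### S.A.7. Proof of Theorem IV.4

**Step 1: Upper bound.** Let $\varepsilon^2=L^{C'}(r_0+r_1)$ with $C'$ large. If $\varepsilon>1$, output zero. Otherwise,
$$\gamma\ge L^{C'}\max\{1,p^d/M\},\qquad\varepsilon^{-d/\rho}\le ML^{-C'd/(2\rho)}.$$
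Run the sketch learner on the first half of the data. With probability at least $1-C/n$, its list is contained in $\mathcal S$ and includes every component of norm at least $\varepsilon$.

On the second half, compute the mean $\bar Y$ and the vectors $\bar W_S$ for the listed sets. Output $\bar Y+\sum_S\sum_l\bar W_{S,l}b_l$, clipped to $[-1,1]$. Both stages fit in $M$ bits when $C'$ is large. By (1), the risk is at most $C(\varepsilon^2+B/n)\le C\varepsilon^2$.

**Step 2: The term $r_0$.** Use (S13) with $S=[d]$, $a=cK^{-\rho}$ and $\theta$ uniform on $\{-1,1\}^B$. Changing one sign gives an $n$-sample Kullback–Leibler divergence of at most $Cna^2/B$. With $K$ of order $n^{1/(2\rho+d)}$, Assouad's lemma [20, Theorem 2.12] gives risk at least $cn^{-2\rho/(2\rho+d)}$.

Next, let $K$ be the smallest integer with $B\ge8(M+1)$. Two functions of this family in the same $L_2$ ball of radius $ca$ differ in at most $B/4$ signs. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-B/8}$ of the family. Given its seed, the learner has at most $2^M$ possible outputs, and $2^Me^{-B/8}\le1/2$. Its risk is therefore at least $cM^{-2\rho/d}$.

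**Step 3: The search term.** Let $\varepsilon^2=L^{-C'}\min\{1,r_1,r_2\}$. If $\varepsilon^2<1/n$, Step 2 already gives the required bound. Otherwise $\varepsilon$ lies in the range of Theorem IV.1, and
$$M_{\rm sk}\ge M\Big(\frac{r_1}{\varepsilon^2}\Big)^{\frac{2\rho+d}{2\rho}}\ge ML^{C'},\qquad M_{\rm buf}=M\Big(\frac{r_2}{\varepsilon^2}\Big)^{\frac{4\rho+d}{2\rho}}\ge ML^{C'}.$$
Suppose the risk were less than $\varepsilon^2/12$. By Markov's inequality, comparing $\|\hat f\|$ with $\varepsilon/2$ would solve the decision problem of Theorem IV.1 with $M$ bits. This is impossible when $C'$ is large.

Finally, direct substitution shows that $r_1\le r_2$ if and only if $p^{d-1}r_1\le1$. If $d=1$ and $r_1>1$, then also $r_2>1$. This proves the last assertion of the theorem. ∎
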